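# TETHER: The Exact Minimax Radius of Decentralized Learning Under Man-in-the-Middle Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization over a network without a server is exposed to *man-in-the-middle* (MITM) attacks. In each round, an adversary may alter the messages on up to $b$ links entering each node. For smooth, $\mu$-strongly convex local losses, the RESIST algorithm of Fang et al. (2026) converges geometrically to a neighborhood of the minimizer. That theorem assumes bounded iterates and requires doubly exponentially many filtering rounds per gradient step.

We determine the smallest achievable radius of this neighborhood on every directed network that supports resilient consensus. The radius is exactly
$$
\frac{\zeta}{\mu}\sqrt{\frac{M-m^\star}{m^\star}}.
$$
Here $M$ is the number of nodes and $\zeta$ is the root-mean-square local gradient at the minimizer. The integer $m^\star$ is the size of the smallest set whose members each have at most $2b$ in-neighbors outside it. The radius depends on neither the dimension nor the condition number.

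Our algorithm, TETHER, comes within a factor $1+\varepsilon$ of this radius at a geometric rate, with no boundedness assumption. It uses $d$-dimensional messages and at most $M2^M+O(M\log(M/\varepsilon))$ rounds per gradient step. A variant with $O(M\log(M/\varepsilon))$ rounds attains the same formula with $m^\star$ replaced by a bound in terms of the minimum in-degree. We also show that RESIST can diverge when its boundedness assumption is dropped.

## 1 Introduction

In decentralized *empirical risk minimization* (ERM), each of $M$ nodes holds a local loss $f_j$, and the nodes minimize the average loss by exchanging messages with their neighbors. Fang et al. (2026) studied this problem under an attack on the links. All nodes follow the protocol, but some of the messages reaching each node are replaced, and the affected links may change from round to round.

Their algorithm, RESIST, alternates $J-1$ rounds of the *coordinate-wise trimmed mean* (CWTM) with one local gradient step of size $h$. Their main result (Theorems 5.5 and 5.8 there) gives geometric convergence to a neighborhood of the minimizer for strongly convex losses. It leaves three issues open.

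1. The iterates are *assumed* to stay in a compact set.
2. The radius, which is $C_0/\mu+O(h)$ in its refined form, involves a supremum $C_0$ of gradient discrepancies along the trajectory. It is not known how small the radius can be on a given network.
3. The required $J$ exceeds $4^{M3^M}$ (see Sec. 4.3).

This paper addresses all three in the same attack model, for the same class of losses, and under the same connectivity requirement or a weaker one.

### 1.1 Relation to prior works

Trimming was used for scalar Byzantine-resilient optimization by Su and Vaidya (2016) and Sundaram and Gharesifard (2019), and for vector models in BRIDGE (Fang et al., 2022). Kuwaranancharoen and Sundaram (2023) proved geometric rates for a family of such methods, called RedGraf. Their radii are governed by the spread of the local minimizers, and their CWTM guarantee needs a condition number close to one in high dimension. Gaucher et al. (2024) treat Byzantine nodes on undirected graphs under a spectral condition. To our knowledge, no earlier work identifies the optimal radius of each network under MITM attacks.

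With a central server, error bounds that match up to constants are known under gradient-dissimilarity assumptions (Karimireddy et al., 2022; Allouah et al., 2023a,b). If heterogeneity is controlled only at the minimizer, the bounds for robust gradient descent tolerate a corrupted fraction of order $\mu/L$, where $L$ is the smoothness constant (Gaucher et al., 2026). Those bounds do not need each local loss to be strongly convex. Like Fang et al. (2026), we do assume this. Boudou et al. (2026) show that non-affine aggregation destroys the monotonicity of gradients, and our divergence example is a manifestation of that effect.

Several of our ingredients have precedents.

- Per-node budgets of link faults appear in Schmid et al. (2009). Tseng and Vaidya (2014) characterize iterative consensus under transient Byzantine links.
- Our connectivity condition is the $(2b+1)$-robustness of LeBlanc et al. (2013).
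- Relaying a value once $b+1$ neighbors support it goes back to Koo (2004).
- Our agreement step adapts the amortized midpoint algorithm of Charron-Bost et al. (2015) to corrupted messages.
- Coupling local models to a shared estimate is the idea behind elastic averaging (Zhang et al., 2015). Fed+ (Kundu et al., 2020) does so with a robust aggregate.
- Our lower bounds use the node-duplication technique of Fischer et al. (1986), with two-point instances like those of Karimireddy et al. (2022).

Table 1 summarizes the comparison. There, $\rho_m=(\zeta/\mu)\sqrt{(M-m)/m}$, and $m_0$ is the minimum in-degree plus $1-2b$.

| Method | Attack | Extra hypothesis | Rounds per gradient step | Limiting radius |
|---|---|---|---|---|
| RedGraf (CWTM) | Byzantine nodes | $L/\mu$ near $1$ | $1$ | multiple of minimizer spread |
| RESIST | MITM | bounded iterates | more than $4^{M3^M}$ | $C_0/\mu+O(h)$ |
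| **TETHER, CWTM screening** | MITM | none | $O(M\log(M/\varepsilon))$ | $(1+\varepsilon)\rho_{m_0}$ |
| **TETHER, subset screening** | MITM | none | at most $M2^M+O(M\log(M/\varepsilon))$ | $(1+\varepsilon)\rho_{m^\star}$ |
| **Any algorithm** | static MITM | none | unlimited | at least $\rho_{m^\star}$ |

*Table 1: Guarantees for smooth, strongly convex local losses.*

### 1.2 Our contributions

Our main result is that the minimax radius of each network is exactly $\rho_{m^\star}$ (Theorem 5.2). The upper bound holds against attacks that move in every round. The lower bound holds for all algorithms, even against attacks on a fixed set of links. Mobility therefore gives the adversary no advantage in worst-case accuracy.

The key step is a new screening rule (Lemma 3.7). No single node's value can be delivered reliably, because the adversary can corrupt all of that node's outgoing links. Nevertheless, every node can estimate the order statistics of *all* $M$ values with rank error at most $M-m^\star$, on every admissible network.

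We combine this rule with a linear-time agreement step and a damped gradient step. The damping is chosen so that nothing is lost in passing from estimation to optimization (Theorem 4.2).

We also show that our connectivity condition is necessary (Theorem 5.3) and that RESIST can diverge (Proposition 5.4). Finally, we give a statistical rate with an explicit dependence on the network (Corollary 6.1).

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, $\mathbf e_i$ is the $i$-th unit vector, $\mathbf 1$ is the all-ones vector, and $(x)_+=\max\{x,0\}$. Scalars $x_1,\dots,x_M$ in increasing order are written $x_{(1)}\le\dots\le x_{(M)}$. Maxima, minima and sorting act on vectors coordinate by coordinate.

### 1.4 Organization

Sec. 2 formulates the problem and Sec. 3 presents the algorithm. Sec. 4 gives the convergence guarantees, Sec. 5 the lower bounds, and Sec. 6 the statistical rate. Sec. 7 concludes. The longer proofs are in Appendices A–D.

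## 2 Problem Formulation

### 2.1 System model for decentralized learning

The network is a directed graph $\mathcal G$ on $\mathcal N=\{1,\dots,M\}$ with $M\ge2$. The in-neighbors of node $j$ form the set $\mathcal N_j\subseteq\mathcal N\setminus\{j\}$. Node $j$ holds a loss $f_j:\mathbb R^d\to\mathbb R$.

**Assumption 2.1.** Every $f_j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.

Let $\mathbf w^*$ minimize $f=\frac1M\sum_j f_j$. We measure heterogeneity at this single point:
$$
\zeta^2=\frac1M\sum_{j=1}^M\|\nabla f_j(\mathbf w^*)\|^2 .
$$
This quantity is always finite, so it imposes no further assumption.

### 2.2 Man-in-the-middle attack model

Time is slotted and synchronous, and $b\ge1$ is the attack budget. In each communication round and for each node $j$, the adversary may replace the messages on at most $b$ links entering $j$. It knows the algorithm, the losses and all messages sent so far. The nodes share no secrets, and they read a missing or malformed message as zero. An attack is *static* if it uses the same links throughout.

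### 2.3 Problem statement

An algorithm specifies each node's messages and its output $\mathbf w_j$ in terms of that node's loss, its received messages, and possibly private random bits. The algorithm may depend on $\mathcal G,b,\mu,L$, and messages may have any length. The *minimax radius* at heterogeneity level $\zeta_0$ is
$$
\mathfrak R(\mathcal G,b,\zeta_0)=\inf_{\text{algorithms}}\ \sup_{\text{losses with }\zeta\le\zeta_0}\ \sup_{\text{attacks}}\ \limsup_{t\to\infty}\ \mathbb E\max_j\|\mathbf w_j-\mathbf w^*\| ,
$$
where the losses satisfy Assumption 2.1 and the outputs are taken at time $t$. Our goal is to compute $\mathfrak R$ and to attain it with a first-order method that also reaches consensus.

## 3 TETHER: Screening, Agreement and Damped Gradient Descent

Each node keeps a local model $\mathbf v_j$ and outputs a shared estimate $\mathbf w_j$. The shared estimate comes from a screening rule.

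**Definition 3.1 (Screening rule).** For $X=(\mathbf x_1,\dots,\mathbf x_M)$, let $\mathcal B_m(X)$ be the following axis-parallel box. In each coordinate, it extends from the mean of the $m$ smallest entries to the mean of the $m$ largest. A *screening rule of order $m$* is a protocol that starts with $\mathbf x_j$ at node $j$ and, under every attack, leaves every node with a point of $\mathcal B_m(X)$.

> **Algorithm 1 (TETHER).**
> *Input:* an integer $1\le m<M$, a screening rule of order $m$, a stepsize $h$, tolerances $\varepsilon_s\in(0,1]$, and arbitrary initial models $\mathbf v_j(0)$.
> Set $\lambda=\mu h\,m/(M-m)$. For $s=0,1,2,\dots$:
>
> 1. **Screening.** Apply the rule to $(\mathbf v_j(s))_j$, obtaining $Y=(\mathbf y_j)_j$.
> 2. **Agreement.** Repeat $R_s=\lceil\log_2(4M/\varepsilon_s)\rceil$ times: $Y\leftarrow\frac12\big(\mathsf{Flood}(Y)-\mathsf{Flood}(-Y)\big)$. Output $\mathbf w_j(s)=\mathbf y_j$.
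> 3. **Gradient step.** Set $\mathbf v_j(s+1)=(1-\lambda)\mathbf v_j(s)+\lambda\mathbf w_j(s)-h\nabla f_j(\mathbf v_j(s))$.

> **Algorithm 2 ($\mathsf{Flood}$).**
> *Input:* $\mathbf y_j\in(\mathbb R\cup\{-\infty\})^d$ at each node $j$.
> In each of $M$ rounds, every node sends $\mathbf y_j$ to its out-neighbors. It then replaces each coordinate by the maximum of its own value and the $(b+1)$-th largest value received. The final vectors are returned.

RESIST overwrites the local model with the filtered one, which corresponds to $\lambda=1$. Too large a $\lambda$ lets the adversary's bias accumulate. Too small a $\lambda$ lets the local models drift apart, which widens the box. The value in Algorithm 1 balances the two effects exactly.

### 3.1 Graph connectivity assumption for TETHER

**Definition 3.2.** A nonempty set $A\subseteq\mathcal N$ is *insulated* if $|\mathcal N_j\setminus A|\le2b$ for every $j\in A$. A set is *contagious* if it meets every insulated set. Put
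$$
m^\star=\min\{|A|:A\text{ is insulated}\},\qquad m_0=\min_j|\mathcal N_j|+1-2b .
$$

Every set $\mathcal N\setminus\{i\}$ is insulated. An insulated set containing $j$ has at least $|\mathcal N_j|+1-2b$ nodes. Hence $m_0\le m^\star\le M-1$.

**Assumption 3.3.** Any two insulated sets intersect.

This assumption forces $|\mathcal N_j|\ge2b+1$ for all $j$. Otherwise $\{j\}$ and $\mathcal N\setminus\{j\}$ would both be insulated.

It is implied by the connectivity assumption of Fang et al. (2026, Assumption 3.3). That assumption requires that, after any $2b$ incoming edges are deleted at each node, some node still has a path to all others. If two insulated sets were disjoint, we could delete all edges entering either of them, and then no node would reach both.

### 3.2 Supporting lemmas for the screening step

The optimization analysis uses the following property of the box.

**Lemma 3.4.** If $\mathbf p\in\mathcal B_m(X)$, then $\|\mathbf p-\mathbf z\|^2\le\frac1m\sum_{j=1}^M\|\mathbf x_j-\mathbf z\|^2$ for every $\mathbf z\in\mathbb R^d$.

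*Proof.* In one coordinate, $(p-z)^2$ is largest when $p$ is an endpoint of the interval. An endpoint is a mean of $m$ of the entries, so Jensen's inequality gives $(p-z)^2\le\frac1m\sum_j(x_j-z)^2$. Sum over the coordinates. ∎

Our first screening rule is one round of CWTM. In each coordinate, a node discards the $b$ largest and $b$ smallest received values, and averages the rest together with its own value.

**Lemma 3.5.** Under Assumption 3.3, one CWTM round is a screening rule of order $m_0$.

On a sparse network, $m_0$ can be far smaller than $m^\star$. To reach order $m^\star$ we use flooding.

**Lemma 3.6.** Under Assumption 3.3, consider one coordinate of $\mathsf{Flood}$, with inputs $y_j$ and outputs $y'_j$. Under every attack:

1. $y_j\le y'_j\le\max_iy_i$ for every $j$.
2. If $y'_j<\vartheta$ for some $j$ and some $\vartheta\in\mathbb R$, then $\{i:y_i<\vartheta\}$ contains an insulated set.

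Fix $1\le m\le m^\star$ and put $k=M-m$. Let $\mathcal S$ be a family of contagious sets such that every set of $k+1$ nodes contains a member of $\mathcal S$. The family of all $(k+1)$-sets always qualifies, because their complements have fewer than $m^\star$ nodes. So we may take $|\mathcal S|\le\binom M{m-1}\le2^M$.

> **Algorithm 3 (Subset screening).**
> *Input:* $\mathbf x_j$ at each node $j$.
>
> 1. For each $S\in\mathcal S$ in turn, run $\mathsf{Flood}$ with input $\mathbf x_j$ at the nodes $j\in S$ and $-\infty$ at all other nodes. Let $\mathbf y_j^S$ be the result at node $j$.
> 2. Node $j$ computes, for $l=1,\dots,m$,
> $$\mathbf q_{j,l}=\min_{T\subseteq\mathcal N,\ |T|=k+l}\ \ \max_{S\in\mathcal S,\ S\subseteq T}\ \mathbf y_j^S ,$$
> and returns $\frac1m\sum_{l=1}^m\mathbf q_{j,l}$.

**Lemma 3.7.** Under Assumption 3.3 and every attack, in each coordinate,
$$
x_{(l)}\le q_{j,l}\le x_{(k+l)}\qquad\text{for all } j \text{ and } l=1,\dots,m .
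$$
Hence Algorithm 3 is a screening rule of order $m$. It takes $M|\mathcal S|$ rounds.

Each flood tolerates its own attack. The adversary may therefore target different nodes in different floods without affecting the guarantee.

### 3.3 Geometric mixing rate for consensus along coordinates

**Lemma 3.8.** Under Assumption 3.3 and every attack, one repetition of the agreement step takes $2M$ rounds and has the following effect in each coordinate. The new values lie in the range of the old ones, and the length of the range is at least halved.

Lemmas 3.5–3.8 are proved in Appendix A.

## 4 Convergence Analysis of TETHER Under Strong Convexity

Throughout this section, Assumptions 2.1 and 3.3 hold, the attack is arbitrary, and
$$
0<h\le\Big(L+\frac{\mu m}{M-m}\Big)^{-1}. \tag{1}
$$
We write
$$
a=\frac Mm,\qquad \nu=\mu h\,\frac{\sqrt a}{\sqrt a+1}\in\Big[\frac{\mu h}2,\mu h\Big],\qquad \rho_m=\frac\zeta\mu\sqrt{\frac{M-m}m}.
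$$

### 4.1 Convergence analysis in the $s$-time scale

We state the basic recursion around an arbitrary point, since Sec. 6 needs that generality.

**Lemma 4.1.** Fix $\mathbf z\in\mathbb R^d$ and define
$$
E_s^2=\frac1m\sum_j\|\mathbf v_j(s)-\mathbf z\|^2,\qquad
r^2=\frac{a-1}{\mu^2M}\sum_j\|\nabla f_j(\mathbf z)-\nabla f(\mathbf z)\|^2,\qquad X_s=(E_s-r)_+ .
$$
Then, for all $s,i,j$,
$$
\|\mathbf w_j(s)-\mathbf z\|\le E_s,\qquad \|\mathbf w_i(s)-\mathbf w_j(s)\|\le\frac{\varepsilon_s}{2M}E_s, \tag{2}
$$
$$
X_{s+1}\le\Big(1-\frac\nu2\Big)X_s+\frac\nu2\,\varepsilon_s r+h\sqrt a\,\|\nabla f(\mathbf z)\|. \tag{3}
$$

**Theorem 4.2.** Run TETHER with a screening rule of order $m$ and a stepsize satisfying (1). Let $E_s^2=\frac1m\sum_j\|\mathbf v_j(s)-\mathbf w^*\|^2$. The following hold for every initialization, every attack and every $s\ge0$.

- If $\varepsilon_s=\varepsilon$ is constant, then
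$$
\max_j\|\mathbf w_j(s)-\mathbf w^*\|\le E_s\le\Big(1-\frac{\mu h}4\Big)^sE_0+(1+\varepsilon)\rho_m, \tag{4}
$$
and any two outputs differ by at most $\varepsilon E_s/(2M)$.

- If $\varepsilon_s=\gamma^s$ with $\gamma=1-\mu h/8$, then
$$
\max_j\|\mathbf w_j(s)-\mathbf w^*\|\le E_s\le\rho_m+\gamma^s(E_0+2\rho_m), \tag{5}
$$
and any two outputs differ by at most $\gamma^s(E_0+3\rho_m)/(2M)$.

The proofs are in Appendix B. Boundedness of the iterates is now a conclusion. The radius does not depend on $h$, so the largest stepsize in (1) may be used. With that stepsize, the first term in (4) falls by a factor $\delta$ within $O\big((L/\mu+M/(M-m))\log(1/\delta)\big)$ gradient steps.

### 4.2 Convergence analysis in the $t$-time scale

As in Fang et al. (2026), let $t$ count both communication rounds and gradient steps.

**Corollary 4.3.** Let $\varepsilon_s=\varepsilon$ and $R=\lceil\log_2(4M/\varepsilon)\rceil$. One iteration of TETHER takes $J$ slots, where

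- $J=2MR+2$ with CWTM screening and $m=m_0$;
- $J=M|\mathcal S|+2MR+1$ with subset screening and any $m\le m^\star$.

At every time $t\ge J$, the latest output of each node is within
$$
(1-\mu h/4)^{\lfloor t/J\rfloor-1}E_0+(1+\varepsilon)\rho_m
$$
of $\mathbf w^*$. Every message has $d$ entries.

*Proof.* Count the slots using Lemmas 3.5, 3.7 and 3.8, and apply (4). ∎

For the schedule in (5), the number of rounds in iteration $s$ grows linearly in $s$. Convergence to the exact radius is therefore geometric in $s$, while convergence to $(1+\varepsilon)\rho_m$ is geometric in $t$ as well.

### 4.3 Implications of Theorem 4.2

**Number of rounds.** Theorem 5.5 of Fang et al. (2026) requires
$$
J>\frac{\tau M\log\big(2M^{3/2}(\sqrt M+1)\big)}{-\log(1-\beta^{\tau M})},\qquad \tau=\prod_j\binom{|\mathcal N_j|}{2b}\ge3^M,\qquad\beta\le\frac14 .
$$
Since $-\log(1-x)\le2x$ on $[0,\frac12]$, this forces $J>\beta^{-\tau M}\ge4^{M3^M}$. Corollary 4.3 replaces this by a near-linear or a singly exponential number.

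**Radius.** Let $\Gamma$ be the largest value of $\|\nabla f_i-\nabla f_j\|$ over all pairs of nodes and over a ball containing $\mathbf w^*$ and the trajectory. The a priori estimate of Fang et al. (2026, proof of Corollary 5.10) is $C_0/\mu\le2d(M-1)\Gamma/\mu$. Since $\zeta\le\Gamma$, we have $\rho_m\le\sqrt{M-1}\,\Gamma/\mu$ for every $m$, and $\rho_m$ is much smaller when $m$ is close to $M$. This compares worst-case guarantees, as $C_0$ may be small on a particular run.

**Example 4.4 (Dense core).** Let $4b<n\le M$. Suppose $n$ nodes form a complete graph and every other node listens to exactly those $n$ nodes. Any $n-2b$ core nodes form an insulated set, and every insulated set contains at least that many core nodes. So Assumption 3.3 holds and $m^\star=m_0=n-2b$. On these networks, which include the complete graph, CWTM screening already attains the optimal radius.

**Example 4.5 (Directed ring).** Let $\mathcal N_j=\{j-1,\dots,j-D\}$ modulo $M$, where $4b<D<M$. Call the sets $\mathcal N_j$ *windows*.

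For nonempty $A$, put $o(j)=|\mathcal N_j\setminus A|$. If $j\notin A$, then $o(j+1)\ge o(j)$. Moving forward from any node to the next node of $A$ shows that $A$ is insulated if and only if every window contains at most $2b$ nodes outside $A$. Averaging over windows gives $M-m^\star\le2bM/D<M/2$. Thus Assumption 3.3 holds and
$$
\rho_{m^\star}\le\frac\zeta\mu\sqrt{\frac{2b}{D-2b}}\qquad\text{for every }M .
$$
In contrast, $\rho_{m_0}$ grows like $\sqrt M$ when $D$ is fixed.

Here $\mathcal S$ can be the family of $(2b+1)$-subsets of windows. Each of these is contagious. A set containing none of them has an insulated complement, and so has at most $M-m^\star$ nodes. For fixed $D$, screening of order $m^\star$ then takes only $O(M^2)$ rounds.

## 5 Fundamental Limits Under MITM Attacks

**Theorem 5.1.** Fix any directed graph, any $b\ge1$, $d\ge1$, $0<\mu\le L$, $\zeta_0\ge0$, and any algorithm. There are quadratic losses satisfying Assumption 2.1 with $\zeta=\zeta_0$, a static attack, and a node $j$ such that
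$$
\limsup_{t\to\infty}\mathbb E\|\mathbf w_j-\mathbf w^*\|\ge\frac{\zeta_0}\mu\sqrt{\frac{M-m^\star}{m^\star}} .
$$
This remains true if the algorithm knows $\zeta_0$.

**Theorem 5.2 (Exact minimax radius).** Under Assumption 3.3, for all $d\ge1$ and $0<\mu\le L$,
$$
\boxed{\ \mathfrak R(\mathcal G,b,\zeta_0)=\frac{\zeta_0}{\mu}\sqrt{\frac{M-m^\star}{m^\star}}\ }
$$
The value is unchanged if only static attacks are allowed. TETHER attains it without knowing $\zeta_0$, and its outputs reach asymptotic consensus.

*Proof.* Theorem 5.1 gives the lower bound. For the upper bound, use (5) with the screening rule of Lemma 3.7 and $m=m^\star$. ∎

The connectivity assumption cannot be weakened, even for algorithms with unlimited memory and message length.

**Theorem 5.3.** Suppose Assumption 3.3 fails. Consider a deterministic algorithm whose outputs converge to $\mathbf w^*$ under every static attack whenever all local losses coincide. Then there are losses satisfying Assumption 2.1 and a static attack under which two nodes converge to different points.

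Finally, the boundedness assumption could not have been removed by a better analysis of RESIST.

**Proposition 5.4.** Take the complete graph with $M=5$, let $b=1$ and $d=5$, and set
$$
f_j(\mathbf w)=\tfrac12\|\mathbf w\|^2+\tfrac12\langle7\mathbf e_j-\mathbf 1,\mathbf w\rangle^2 .
$$
Start RESIST (Algorithm 1 of Fang et al., 2026) from $\mathbf 1$ at every node, and let no link be attacked. For every $J\ge2$ and $0<h\le1/84$, each local model has norm at least $(1+h/2)^s$ after $s$ gradient steps.

These losses satisfy Assumption 2.1 with $\mu=1$ and $L=41$, and they share the minimizer $\mathbf 0$. Hence $\zeta=0$, and TETHER converges geometrically to the exact solution under every attack. The proofs for this section are in Appendix C.

## 6 Statistical Learning Rates for TETHER

Let $f_j=\frac1N\sum_{n=1}^N\ell(\cdot,\xi_{jn})$, where all $MN$ samples are i.i.d. Suppose the statistical risk minimizer $\mathbf w^*_{\rm SR}$ satisfies $\mathbb E\nabla\ell(\mathbf w^*_{\rm SR},\xi)=\mathbf 0$, and that $\sigma^2=\mathbb E\|\nabla\ell(\mathbf w^*_{\rm SR},\xi)\|^2$ is finite.

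**Corollary 6.1.** Suppose the hypotheses of Theorem 4.2 hold almost surely. There is a random variable $Z$, depending only on the samples, such that under every attack
$$
\limsup_{s\to\infty}\max_j\|\mathbf w_j(s)-\mathbf w^*_{\rm SR}\|\le Z,\qquad\text{and}\qquad\big(\mathbb EZ^2\big)^{1/2}\le\frac{6\sigma}\mu\sqrt{\frac{M-m}{mN}} .
$$

The proof is in Appendix D. Theorem 8.2 of Fang et al. (2026) needs a compactness assumption, has an $O(h)$ bias, and leaves the gain from collaboration unspecified. Corollary 6.1 has none of these features. It improves on the local rate $1/\sqrt N$ when $M-m\ll M$, and it gives the centralized rate $1/\sqrt{MN}$ when $M-m$ is bounded. We do not claim that it is optimal on every network.

## 7 Conclusion

For smooth, strongly convex losses, the best worst-case accuracy under MITM attacks depends on the network only through $M$ and the size $m^\star$ of its smallest insulated set. TETHER attains that accuracy with one local gradient per iteration and no boundedness assumption.

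Two limitations remain. First, attaining $\rho_{m^\star}$ requires knowing $m^\star$, although any lower bound $m$ yields radius $\rho_m$. Second, subset screening can take exponentially many rounds and local operations. Our polynomial-time variant applies to every admissible network, but its guarantee matches the lower bound only when $m_0=m^\star$. We do not know whether $\rho_{m^\star}$ can be reached in polynomial time on all networks.

## Appendix A: Proofs for Screening and Consensus

All four arguments concern a single coordinate.

### A.1 Proof of Lemma 3.5

Let $n=|\mathcal N_j|$, and let $r_{(1)}\le\dots\le r_{(n)}$ be the values received by $j$. Choose $n-b$ in-neighbors whose messages were not altered, and let $u_{(1)}\le\dots\le u_{(n-b)}$ be their values. The second list is obtained from the first by deleting $b$ entries, so
$$
u_{(l)}\le r_{(b+l)}\le u_{(b+l)},\qquad l=1,\dots,n-2b .
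$$
Sum over $l$, add $x_j$, and divide by $n-2b+1$. The CWTM output then lies between two averages of true values, each taken over $n-2b+1\ge m_0$ distinct nodes. Any such average lies between the mean of the $m_0$ smallest values and the mean of the $m_0$ largest. ∎

### A.2 Proof of Lemma 3.6

Values never decrease. At least one of the $b+1$ largest messages received by a node is unaltered, so the network-wide maximum never increases. This proves the first claim.

For the second, let $B_t$ be the set of nodes whose value is below $\vartheta$ after $t$ rounds. By hypothesis,
$$
B_0\supseteq B_1\supseteq\dots\supseteq B_M\neq\emptyset .
$$
These $M+1$ sets have sizes in $\{1,\dots,M\}$, so $B_t=B_{t+1}$ for some $t<M$.

Suppose some $j\in B_t$ had at least $2b+1$ in-neighbors outside $B_t$. In round $t+1$ it would receive at least $b+1$ unaltered values that are at least $\vartheta$. Then $j\notin B_{t+1}$, a contradiction. So $B_t$ is insulated, and it is contained in $B_0$. ∎

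### A.3 Proof of Lemma 3.7

Let $S\in\mathcal S$ and $\vartheta=\min_{i\in S}x_i$. In the flood for $S$, the nodes that start below $\vartheta$ are exactly those outside $S$. Since $S$ is contagious, they contain no insulated set. Lemma 3.6 therefore gives
$$
\min_{i\in S}x_i\le y_j^S\le\max_{i\in S}x_i\qquad\text{for every } j. \tag{6}
$$

For the upper bound, let $T$ consist of $k+l$ nodes with the smallest values. By (6), every $S\in\mathcal S$ inside $T$ has $y_j^S\le x_{(k+l)}$. Hence $q_{j,l}\le x_{(k+l)}$.

For the lower bound, take any $T$ with $|T|=k+l$. The $k+1$ nodes of $T$ with the largest values contain some $S\in\mathcal S$. Each of these values is at least the $l$-th smallest value in $T$, which is at least $x_{(l)}$. By (6), $y_j^S\ge x_{(l)}$. Since $T$ was arbitrary, $q_{j,l}\ge x_{(l)}$.

Averaging over $l$ places the output between $\frac1m\sum_{l=1}^mx_{(l)}$ and $\frac1m\sum_{l=k+1}^Mx_{(l)}$. ∎

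### A.4 Proof of Lemma 3.8

Let $[\alpha,\omega]$ be the range of the inputs $y_j$. Let $U_j$ and $V_j$ be the entries of $\mathsf{Flood}(Y)$ and $-\mathsf{Flood}(-Y)$. Lemma 3.6 gives $\alpha\le V_j\le y_j\le U_j\le\omega$. So the new values $y'_j=(U_j+V_j)/2$ lie in $[\alpha,\omega]$.

We claim that $V_i\le U_j$ for all $i,j$. Otherwise, pick $\vartheta$ with $U_j<\vartheta<V_i$. Applying Lemma 3.6 to the two floods shows that $\{l:y_l<\vartheta\}$ and $\{l:y_l>\vartheta\}$ each contain an insulated set. These sets are disjoint, contradicting Assumption 3.3.

Therefore
$$
y'_i-y'_j=\tfrac12(U_i-V_j)+\tfrac12(V_i-U_j)\le\tfrac12(\omega-\alpha). \qquad ∎
$$

## Appendix B: Proofs for Algorithmic Convergence

### B.1 Proof of Lemma 4.1

**Step 1: The shared estimates.** Let $\mathcal B=\mathcal B_m\big((\mathbf v_j(s))_j\big)$. By Lemma 3.4, $\mathcal B$ lies in the ball of radius $E_s$ about $\mathbf z$. In particular, its diameter is at most $2E_s$.

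By Lemma 3.8, all $\mathbf w_j(s)$ lie in a sub-box of $\mathcal B$ whose diameter is at most $2^{1-R_s}E_s$. Since $2^{-R_s}\le\varepsilon_s/(4M)$, this proves (2). The center $\bar{\mathbf w}$ of the sub-box satisfies
$$
\|\bar{\mathbf w}-\mathbf z\|\le E_s,\qquad\|\mathbf w_j(s)-\bar{\mathbf w}\|\le\frac{\varepsilon_s}{4M}E_s. \tag{7}
$$

**Step 2: The local map.** Define $T_j(\mathbf v)=(1-\lambda)\mathbf v-h\nabla f_j(\mathbf v)$. It is the gradient of $\phi_j=\frac{1-\lambda}2\|\cdot\|^2-hf_j$. Condition (1) says that $hL\le1-\lambda$, so $\phi_j$ is convex.

Put $c=1-\lambda-\mu h\ge0$. Strong convexity of $f_j$ shows that $\frac c2\|\cdot\|^2-\phi_j$ is convex as well. A differentiable function with these two properties has a $c$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5). Since $\mu h=\lambda(a-1)$, we have $c=1-\lambda a$.

**Step 3: One iteration.** Write $\mathbf g_j=\nabla f_j(\mathbf z)$ and $\bar{\mathbf g}=\nabla f(\mathbf z)$. The gradient step gives
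$$
\mathbf v_j(s+1)-\mathbf z=\big[T_j(\mathbf v_j(s))-T_j(\mathbf z)\big]+\big[\lambda(\bar{\mathbf w}-\mathbf z)-h(\mathbf g_j-\bar{\mathbf g})\big]+\big[\lambda(\mathbf w_j(s)-\bar{\mathbf w})-h\bar{\mathbf g}\big].
$$
We measure each bracket, as a family indexed by $j$, in the norm $(\frac1m\sum_j\|\cdot\|^2)^{1/2}$.

By Step 2, the first bracket has norm at most $(1-\lambda a)E_s$.

In the second bracket the cross terms cancel, because $\sum_j(\mathbf g_j-\bar{\mathbf g})=\mathbf 0$. Also
$$
\frac{h^2}M\sum_j\|\mathbf g_j-\bar{\mathbf g}\|^2=\frac{\mu^2h^2r^2}{a-1}=\lambda^2(a-1)r^2 .
$$
By (7), the second bracket therefore has norm at most $\lambda\sqrt a\,\sqrt{E_s^2+(a-1)r^2}$.

By (7), the third bracket has norm at most $\lambda\sqrt a\,\varepsilon_sE_s/(4M)+h\sqrt a\,\|\bar{\mathbf g}\|$. Now $\nu=\lambda\sqrt a(\sqrt a-1)$, and $\sqrt a-1\ge(1-1/M)^{-1/2}-1\ge1/(2M)$. Hence $\lambda\sqrt a/(4M)\le\nu/2$.

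The triangle inequality yields
$$
E_{s+1}\le\Phi(E_s)+\frac\nu2\varepsilon_sE_s+h\sqrt a\,\|\bar{\mathbf g}\|, \tag{8}
$$
where
$$
\Phi(E)=(1-\lambda a)E+\lambda\sqrt a\,\sqrt{E^2+(a-1)r^2}.
$$

**Step 4: The fixed point.** We have $\Phi(r)=(1-\lambda a)r+\lambda ar=r$. On $[0,\infty)$, the function $\Phi$ is nondecreasing and has Lipschitz constant at most $1-\lambda a+\lambda\sqrt a=1-\nu$. Hence $\Phi(E_s)\le r+(1-\nu)X_s$.

Substitute this into (8), and use $E_s\le r+X_s$ and $\varepsilon_s\le1$:
$$
E_{s+1}-r\le\Big(1-\frac\nu2\Big)X_s+\frac\nu2\varepsilon_sr+h\sqrt a\,\|\bar{\mathbf g}\| .
$$
The right side is nonnegative, so (3) follows. ∎

### B.2 Proof of Theorem 4.2

Apply Lemma 4.1 with $\mathbf z=\mathbf w^*$. Then $\nabla f(\mathbf z)=\mathbf 0$, $r=\rho_m$ and $X_0\le E_0$.

If $\varepsilon_s=\varepsilon$, iterating (3) gives $X_s\le(1-\nu/2)^sX_0+\varepsilon\rho_m$. Since $\nu\ge\mu h/2$, this proves (4).

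If $\varepsilon_s=\gamma^s$, let $C=E_0+2\rho_m$. We show by induction that $X_s\le C\gamma^s$. This holds for $s=0$. If it holds for $s$, then (3) and $\rho_m\le C/2$ give
$$
X_{s+1}\le\Big(1-\frac\nu2\Big)C\gamma^s+\frac\nu4C\gamma^s=\Big(1-\frac\nu4\Big)C\gamma^s\le C\gamma^{s+1}.
$$
This proves (5). In both cases, the bounds on the outputs follow from (2). ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 A grafting construction

Let $A$ be insulated. For each $j\in A$, split $\mathcal N_j\setminus A$ into two sets $P_j$ and $Q_j$, each of size at most $b$. *Grafting at $A$* enlarges the network as follows.

- Add a second copy of every node outside $A$. The copies may hold different losses, and they use independent random bits.
- The copies receive messages from $A$ and from one another, exactly as the originals would in $\mathcal G$.
- Each $j\in A$ receives the messages of $P_j$ from the original nodes and those of $Q_j$ from the copies.

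Run the algorithm on the enlarged network without any attack. The run can be read in two ways.

1. The original nodes perform an execution on $\mathcal G$ in which the links from $Q_j$ to $j$ are attacked.
2. The nodes of $A$ and the copies perform an execution on $\mathcal G$ in which the links from $P_j$ to $j$ are attacked.

Both attacks are static and respect the budget. The adversary carries them out by simulating the remaining nodes. The outputs on $A$ have the same law in both executions.

### C.2 Proof of Theorem 5.1

Let $A$ be insulated with $|A|=m=m^\star$. Put $k=M-m$ and $c=\zeta_0M/(\mu\sqrt{km})$. Define two instances, indexed by a sign:
$$
f_j(\mathbf w)=\frac\mu2\|\mathbf w\|^2\quad(j\in A),\qquad f_j(\mathbf w)=\frac\mu2\|\mathbf w\mp c\,\mathbf e_1\|^2\quad(j\notin A).
$$
Their minimizers are $\mathbf w^*_\pm=\pm\rho\,\mathbf e_1$, where $\rho=kc/M=(\zeta_0/\mu)\sqrt{k/m}$. In both instances,
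$$
\zeta^2=\frac{\mu^2}M\left[m\Big(\frac{kc}M\Big)^2+k\Big(\frac{mc}M\Big)^2\right]=\frac{\mu^2c^2km}{M^2}=\zeta_0^2 .
$$

Graft at $A$, giving the original nodes the $+$ instance and the copies the $-$ instance. For $j\in A$, at every time,
$$
\mathbb E\|\mathbf w_j-\mathbf w_+^*\|+\mathbb E\|\mathbf w_j-\mathbf w_-^*\|\ge\|\mathbf w^*_+-\mathbf w^*_-\|=2\rho .
$$
The two terms are the expected errors in the two executions of Appendix C.1. At least one of them has limit superior at least $\rho$. ∎

### C.3 Proof of Theorem 5.3

Let $A$ and $B$ be disjoint insulated sets. Define $F_0(\mathbf w)=\frac\mu2\|\mathbf w\|^2$ and $F_1(\mathbf w)=\frac\mu2\|\mathbf w-\mathbf e_1\|^2$. Give $F_1$ to the nodes of $B$ and $F_0$ to all other nodes.

Graft at $A$ with copies that all hold $F_0$. Graft also at $B$ with copies that all hold $F_1$. Since $A$ and $B$ are disjoint, each original node has at most $b$ links fed by copies. So the original nodes perform an execution under a static attack.

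The set $A$ and its copies perform an execution in which every loss is $F_0$, so the outputs on $A$ tend to $\mathbf 0$. In the same way, the outputs on $B$ tend to $\mathbf e_1$. ∎

### C.4 Proof of Proposition 5.4

We show that the models keep the form $\mathbf w_j=p\mathbf 1-u\mathbf e_j$, with $p$ and $u$ independent of $j$. Initially $(p,u)=(1,0)$.

Consider a CWTM round in coordinate $i$. Node $i$ holds $p-u$ and every other node holds $p$. After trimming, each node retains two received values, both equal to $p$. So the round maps $(p,u)$ to $(p,u/3)$.

Next, $\langle7\mathbf e_j-\mathbf 1,\mathbf w_j\rangle=2p-6u$, so
$$
\nabla f_j(\mathbf w_j)=(6u-p)\mathbf 1+(14p-43u)\mathbf e_j .
$$
A gradient step therefore maps $(p,u)$ to
$$
p'=p+h(p-6u),\qquad u'=(1-43h)u+14hp .
$$

Suppose $0\le u\le p/12$ before a gradient step, as is true before the first one. Since $h\le1/84$, we get $p'\ge(1+h/2)p$ and $0\le u'\le p/12+p/6=p/4$. At least one CWTM round precedes the next gradient step, and it restores $0\le u\le p'/12$.

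By induction, $p\ge(1+h/2)^s$ after $s$ gradient steps. Four coordinates of each model equal $p$, which proves the claim. ∎

## Appendix D: Proof of Corollary 6.1

Apply Lemma 4.1 with $\mathbf z=\mathbf w^*_{\rm SR}$, and write $\bar{\mathbf g}=\nabla f(\mathbf z)$. From (3), $\varepsilon_s\le1$ and $\nu\ge\mu h/2$, we obtain
$$
\limsup_{s\to\infty}X_s\le r+\frac{4\sqrt a}\mu\|\bar{\mathbf g}\| .
$$
By (2), the first claim holds with $Z=2r+4\sqrt a\,\|\bar{\mathbf g}\|/\mu$.

The sample gradients at $\mathbf z$ are independent and centered. Hence
$$
\mathbb Er^2\le\frac{(a-1)\sigma^2}{\mu^2N},\qquad a\,\mathbb E\|\bar{\mathbf g}\|^2=\frac{\sigma^2}{mN}\le\frac{(a-1)\sigma^2}N ,
$$
where the last step uses $M-m\ge1$. Minkowski's inequality completes the proof. ∎
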